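# LIPSCHITZIAN STABILITY WITHOUT CONVERGENCE: SHARP BOUNDS FOR NEWTON'S METHOD UNDER SHIFT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that Newton's method for a finite-dimensional inclusion $v\in f(x)+F(x)$, with $f\in\mathcal C^2$, is well defined and locally upper-Lipschitz at a solution $x^*$ for $v^*$. The iterates can then be kept near $x^*$ for all $v$ near $v^*$, but they need not converge. We find the worst-case order of the proportion of $v$ within distance $r$ of $v^*$ for which some starting point near $x^*$ has no convergent local Newton sequence. For general $F$ this proportion can be 1. For polyhedral $F$ it is $O(r)$. For variational inequalities over convex polyhedra with $f\in\mathcal C^3$ and nonzero index, in particular under the second-order sufficient optimality condition, it is $O(r^2)$. Both bounds are attained, the second by the SQP method for a quartic that is strictly convex on a planar cone. If $\nabla^2f$ is only $\beta$-Hölder, the sharp order for such variational inequalities is $r^{1+\beta}$.

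**Keywords:** Newton's method, upper-Lipschitz continuity, variational inequalities, SQP, lower bounds.

## 1. INTRODUCTION

This paper asks how much convergence follows from the upper-Lipschitz stability of Newton's method. We work with the inclusion

$$v\in f(x)+F(x),\tag{1}$$

in which $f:\mathbf R^n\to\mathbf R^m$ is $\mathcal C^2$ and the set-valued map $F$ has closed graph. A solution $x^*$ for the parameter value $v^*$ is fixed. When $F=N_C$ is the normal cone map of a convex polyhedron $C$, (1) is a variational inequality, with critical cone $K=T_C(x^*)\cap(v^*-f(x^*))^\perp$.

Our running example is the tilted program

$$\min_{x\in C}\ [\,g(x)-\langle v,x\rangle\,],\tag{2}$$

for which $f=\nabla g$ and $F=N_C$. Its second-order sufficient condition reads

$$\langle z,\nabla f(x^*)z\rangle>0\quad\text{for all }z\in K\setminus\{0\}.\tag{3}$$

A *Newton sequence* for $v$ is a sequence $x_0,x_1,\dots$ such that

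$$v\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{4}$$

For (2) this is the SQP method. We write $\mathbf P(v,x)$ for the set of all steps $x_{k+1}$ that (4) allows from $x_k=x$.

Dontchev [6] showed that three Lipschitz-type properties pass from the solution map of (1) to the map whose values are the Newton sequences. Two of them, Aubin continuity and Lipschitzian localization, also give a quadratically convergent Newton sequence for every $v$ near $v^*$ and every starting point near $x^*$ [6, Theorems 4.1 and 5.2]. The third is local upper-Lipschitz continuity, which is the one that (3) provides. Under it, [6] proves stability for all nearby $v$, but convergence only for $v=v^*$.

To our knowledge this gap has remained open. Convergence for $v=v^*$ goes back to Bonnans [2], and extends to nonpolyhedral constraints [11]. The upper-Lipschitz estimate was developed further in [3]. The parametric convergence and stability theories in [1, 5, 8] assume metric or strong regularity. Sard-type theorems such as [13] make the solutions nondegenerate for almost every $v$, but the resulting radius of convergence depends on $v$.

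We determine how far the convergence conclusion extends. Let $\mu(r)$ be the proportion of $v\in B_r(v^*)$ for which some starting point in a fixed small ball around $x^*$ has no convergent Newton sequence in that ball.

In Section 2 we show that upper-Lipschitz stability alone allows $\mu(r)=1$. In Section 3 we prove that it gives $\mu(r)=O(r)$ when $F$ is polyhedral, and that this order is attained. The failures are then confined to slabs of width $O(r^2)$ around finitely many hyperplanes.

Section 4 contains the main upper bound. For variational inequalities over convex polyhedra with nonzero index, and in particular under (3),

$$\mu(r)=O(r^{1+\beta})\quad\text{if }\nabla^2f\text{ is }\beta\text{-Hölder},\ 0<\beta\le1.$$

Thus convergence persists for most $v$ inside the slabs, where the linearized solution map may be discontinuous. The reason is that the iteration there reduces to a scalar one along a polygonal line, on which the symmetry of the quadratic Taylor remainder prevents oscillation. In general we obtain the existence of a convergent sequence, as in [6, Theorem 4.1]. If $\nabla f$ is positive semidefinite on $C$ near $x^*$, we obtain convergence of every local sequence.

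Section 5 gives the matching lower bound for every $\beta$, using convex programs in two variables. The example for $\beta=1$ is a polynomial, so no further smoothness improves the order $r^2$.

Norms are Euclidean, $B_r(x)$ is a closed ball, and $B_r=B_r(0)$. After a translation we assume that $x^*=0$ and $v^*=0$. We put $A=\nabla f(0)$, $\mathbf L(v)=\mathbf P(v,0)$ and $\Delta_k=x_{k+1}-x_k$. The constant $L\ge1$ bounds $\|\nabla^2f\|$ on $B_1$. Positive semidefinite matrices need not be symmetric.

## 2. STABILITY WITHOUT CONVERGENCE

The following is the property studied in [6, Theorem 3.2], with one radius $a$ for both the nonemptiness and the estimate.

**Definition 2.1** *Newton's method is stable if there are $a,b,c>0$ such that*

$$\emptyset\ne\mathbf P(v,x)\cap B_a\subset B_{c(\|v\|+\|x\|)}\quad\text{whenever }\|v\|,\|x\|\le b.\tag{5}$$

**Definition 2.2** *Given $\sigma>0$, a parameter $v$ is exceptional if, for some $x_0\in B_\sigma$, there is no convergent Newton sequence for $v$ that starts at $x_0$ and stays in $B_\sigma$. We denote by $\mu(r)$ the outer Lebesgue measure of the set of exceptional $v\in B_r$, divided by the measure of $B_r$.*

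Our upper bounds hold for every sufficiently small $\sigma$, and our lower bounds hold for every $\sigma$.

We compare a Newton step with the linearization at the origin by means of

$$e(x,z)=f(x)+\nabla f(x)(z-x)-f(0)-Az.$$

For $x\in B_1$ we have

$$z\in\mathbf P(v,x)\iff z\in\mathbf L(v-e(x,z)),\tag{6}$$

$$\|e(x,z)\|\le\tfrac L2\|x\|^2+L\|x\|\|z\|.\tag{7}$$

For a sequence in $B_1$ put $R_k=f(x_k)-f(x_{k-1})-\nabla f(x_{k-1})\Delta_{k-1}$. Then

$$e(x_k,z)-e(x_{k-1},x_k)=(\nabla f(x_k)-A)(z-x_k)+R_k,\qquad\|R_k\|\le\tfrac L2\|\Delta_{k-1}\|^2.\tag{8}$$

The limit of a convergent Newton sequence solves (1), because the graph of $F$ is closed. A sequence with $\Delta_k\to0$ and $\|\Delta_k\|=O(\|\Delta_{k-1}\|^2)$ converges quadratically. By a *shortest step* from $x$ we mean a point of the closed set $\mathbf P(v,x)$ nearest to $x$.

The next lemma restates the basic estimate of [2, 6].

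**Lemma 2.1** *Let Newton's method be stable. There is $c_0\ge1$ such that, for all sufficiently small $\sigma$ and all $v$ with $2c_0\|v\|\le\sigma$, the following holds. From every $x\in B_\sigma$ shortest steps exist and lie in $B_\sigma$, and*

$$\|z\|\le c_0(\|v\|+\|x\|^2)\quad\text{for all }z\in\mathbf P(v,x)\cap B_\sigma.\tag{9}$$

*Moreover, if $r>0$ and $r\ge\|v\|$, every Newton sequence in $B_\sigma$ eventually stays in $B_{2c_0r}$.*

**Proof.** Put $c_0=\max\{1,2cL\}$, and take $\sigma\le\min\{a/3,\,b,\,1/(32c_0)\}$. Let $z\in\mathbf P(v,x)\cap B_a$. For small $\sigma$, (7) gives $\|v-e(x,z)\|\le b$. By (5) and (6),

$$\|z\|\le c\left(\|v\|+\tfrac L2\|x\|^2+L\sigma\|z\|\right).$$

Hence $\|z\|\le c_0(\|v\|+\|x\|^2)\le\sigma$. Such a $z$ exists, so any shortest step lies in $B_{3\sigma}\subset B_a$, and therefore in $B_\sigma$. The last assertion follows from $\|x_{k+1}\|\le c_0r+\|x_k\|/32$. □

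We keep the restriction $32c_0\sigma\le1$ from now on. For general $F$, stability gives no convergence at almost any parameter.

**Example 2.1** Let $f(s,y)=(s,y^2)$. Put $F(0,0)=\{0\}\times\mathbf R$ and

$$F(s,y)=\{0\}\times(s^2\mathbf Z-y^2)\quad\text{if }|y|\le|s|,\ s\ne0,$$

and let $F$ be empty elsewhere. The graph of $F$ is closed.

If $v_1=0$, the only step is the origin. Otherwise the steps from $(s,y)$ are the points $(v_1,Y)$ with

$$|Y|\le|v_1|,\qquad v_2+(Y-y)^2\in v_1^2\mathbf Z.$$

Such points exist, because $(Y-y)^2$ covers an interval of length at least $v_1^2$. They have norm at most $2\|v\|$, so Newton's method is stable. But (1) is solvable only if $v_1=0$ or $v_2\in v_1^2\mathbf Z$. Hence $\mu(r)=1$ for all $r$.

## 3. POLYHEDRAL INCLUSIONS

A map is *polyhedral* if its graph is a finite union of convex polyhedra. We use the theorem of Walkup and Wets [14]: a map whose graph is a single convex polyhedron is Lipschitz continuous on its domain, in the Hausdorff distance.

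**Theorem 3.1** *Let $F$ be polyhedral and let Newton's method be stable. There are a finite union $H$ of hyperplanes through the origin and a constant $M$ with the following property. For sufficiently small $\sigma$, and all sufficiently small $v\ne0$ with $\operatorname{dist}(v,H)\ge M\|v\|^2$, every sequence of shortest steps starting in $B_\sigma$ converges to a solution $\bar x$ of (1), and*

$$\|x_k-\bar x\|\le2\cdot2^{-2^k}\quad\text{for all }k.\tag{10}$$

*In particular, $\mu(r)=O(r)$.*

**Proof.** The map $\mathbf L$ is a finite union of maps $\mathbf L_i$ with convex polyhedral graphs. Let $\kappa\ge1$ be a common Lipschitz constant for them. The boundaries of their domains lie in finitely many hyperplanes. Let $H$ be the union of those that contain the origin; the others miss a neighborhood of it. Put $M=14Lc_0^2$ and $r=\|v\|$.

Let $j$ be the first index with $\|x_j\|^2\le r$. Until this index is reached, (9) gives $\|x_{k+1}\|\le2c_0\|x_k\|^2$. Thus $j$ is finite, and

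$$\|x_k\|\le16^{-2^k}\quad(k\le j),\qquad\|x_k\|\le2c_0r\le\sqrt r\quad(k>j).$$

Also $r\le16^{-2^j}$. This follows from $r<\|x_{j-1}\|^2$ if $j\ge1$, and from the smallness of $r$ if $j=0$. Consequently $\|\Delta_k\|\le2^{-2^k}$ for $k\le j$. For small $r$ we further have

$$\kappa L\|\Delta_{j+1}\|\le4c_0\kappa Lr\le\sqrt r\le2^{-2^{j+1}}.$$

We claim that

$$\|\Delta_k\|\le\varepsilon:=\kappa L\|\Delta_{k-1}\|^2\quad\text{for }k\ge j+2.\tag{11}$$

For small $r$ we have $\varepsilon\le c_0r$. By (7), for $x,z\in B_{3c_0r}$ the point $v-e(x,z)$ lies in the open ball $U$ with center $v$ and radius $Mr^2$. Choose $i$ with $x_k\in\mathbf L_i(v-e(x_{k-1},x_k))$. The domain of $\mathbf L_i$ meets $U$ and its boundary does not, so the domain contains $U$. By (8), for $z\in B_\varepsilon(x_k)$ and small $r$,

$$\operatorname{dist}\big(x_k,\mathbf L_i(v-e(x_k,z))\big)\le\kappa\left(2c_0Lr\varepsilon+\tfrac L2\|\Delta_{k-1}\|^2\right)\le\varepsilon.$$

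The map $z\mapsto\mathbf L_i(v-e(x_k,z))\cap B_\varepsilon(x_k)$ therefore has nonempty convex values and closed graph on $B_\varepsilon(x_k)$. By Kakutani's theorem it has a fixed point, which is a Newton step by (6). This proves (11).

It follows that $\|\Delta_k\|\le2^{-2^k}$ for all $k$, which gives (10). The excluded $v\in B_r$ form a set of measure $O(r^{m+1})$. □

The order $r$ cannot be improved, even for quadratic $f$.

**Example 3.1** Again let $f(s,y)=(s,y^2)$. Let $F(s,y)$ consist of the vectors $(0,\nu)$ such that

$$(|y|=|s|\ \text{ and }\ \nu\ge0)\quad\text{or}\quad(y=0\ \text{ and }\ \nu\le0).$$

This map is polyhedral. A step from $(s,y)$ has the form $(v_1,Y)$, with $\nu=v_2+y^2-2yY$. If $v_2+y^2\le0$ we may take $Y=0$. Otherwise we may take $Y=\pm v_1$ with $yY\le0$. All steps have norm at most $2\|v\|$, so Newton's method is stable.

For $0<v_2<v_1^2$ the inclusion has no solution. Hence $\mu(r)$ is bounded below by a positive multiple of $r$ for small $r$.

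## 4. VARIATIONAL INEQUALITIES

In this section $F=N_C$ for a convex polyhedron $C$. Let $\Pi_K$ be the projection onto the critical cone. The normal map of Robinson [12],

$$\Phi(\zeta)=A\Pi_K(\zeta)+\zeta-\Pi_K(\zeta),$$

is piecewise linear and positively homogeneous. We say that the solution has *nonzero index* if

$$\Phi^{-1}(0)=\{0\}\quad\text{and}\quad\deg\Phi\ne0,\tag{12}$$

where $\deg$ is the Brouwer degree.

Put $\mathbf L_K=(A+N_K)^{-1}$. The projection $\Pi_K$ maps $\Phi^{-1}(u)$ bijectively onto $\mathbf L_K(u)$, with inverse $z\mapsto z+u-Az$. The Reduction Lemma of [7] states that, for small $z$ and $y$, one has $y-f(0)\in N_C(z)$ exactly when $y\in N_K(z)$. Thus

$$z\in\mathbf L(u)\iff z\in\mathbf L_K(u)\quad\text{for all small }u,z.\tag{13}$$

The first lemma is a standard degree argument; compare [10].

**Lemma 4.1** *Condition (3) implies (12), and (12) implies that Newton's method is stable.*

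**Proof.** If $\Phi(\zeta)=0$, then $z=\Pi_K(\zeta)$ satisfies $\langle z,Az\rangle=0$. Under (3) this forces $z=0$, and then $\zeta=0$. The same holds along the segment from $A$ to the identity matrix, so $\deg\Phi=1$.

Now assume (12). By homogeneity, $\|\zeta\|\le c\|\Phi(\zeta)\|$ for some $c$. Fix a small $a$. For $x,z\in B_a$, (7) gives $\|v-e(x,z)\|\le\|v\|+2La\|x\|$. For small $v$ and $x$, homotopy invariance then yields a solution $\zeta\in B_a$ of

$$\Phi(\zeta)=v-e(x,\Pi_K(\zeta)).$$

By (6) and (13), $\Pi_K(\zeta)$ is a Newton step, and every step in $B_a$ has norm at most $c(\|v\|+2La\|x\|)$. □

Next we describe how $\mathbf L_K$ crosses its discontinuities. A finite family $\mathcal H$ of hyperplanes through the origin partitions $\mathbf R^n$ into relatively open cones, its *cells*. Cells of dimension $n$ are *chambers*, and cells of dimension $n-1$ are *walls*. Fix a unit normal $d$ for each hyperplane. A wall $W\subset d^\perp$ separates two chambers $V_-$ and $V_+$, with $d$ pointing toward $V_+$. The set $V=V_-\cup W\cup V_+$ is open and convex.

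The following lemma rests on the path-following idea for piecewise linear equations; see Eaves and Scarf [9].

**Lemma 4.2** *Under (12) there is a nonempty family $\mathcal H$ with the following property. For each wall $W$ there are linear maps $X_\pm$ on $\mathbf R^n$ and $X_0,\dots,X_p$ on $d^\perp$, where $p\ge0$ and $X_0=X_-$, $X_p=X_+$ on $d^\perp$, such that:*

*(i) $X_\pm u\in\mathbf L_K(u)$ for $u\in V_\pm$;*

*(ii) for $u\in W$, the polygonal line with vertices $X_0u,\dots,X_pu$ lies in $\mathbf L_K(u)$ and passes through no point twice;*

*(iii) each $X_i-X_{i-1}$ has rank one;*

*(iv) if $A$ is positive semidefinite, then for $u\in V$ the set $\mathbf L_K(u)$ has no points other than those in (i) and (ii).*

**Proof.** Choose a family of hyperplanes such that $\Pi_K$ is linear on the closure of each of its cells $Q$. Then choose $\mathcal H$ so that each $\Phi(Q)$ is a union of cells of $\mathcal H$.

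Call the nonempty sets $Q\cap\Phi^{-1}(G)$, where $G$ is a cell of $\mathcal H$, the *tiles over* $G$. The tiles are relatively open polyhedral cones that partition $\mathbf R^n$. The closure of a tile is $\overline Q\cap\Phi^{-1}(\overline G)$, which is a union of tiles. Each tile over $G$ is mapped linearly onto $G$. Hence tiles over $V_\pm$ have dimension $n$, and tiles over $W$ have dimension $n-1$ or $n$.

The map $\Phi$ is proper. So is its restriction $\Omega\to V$ to each of the finitely many components $\Omega$ of $\Phi^{-1}(V)$. The degrees of these restrictions add up to $\deg\Phi$, so some $\Omega$ is mapped onto $V$.

Since $\Omega$ is connected, it contains a chain of tiles leading from a tile over $V_-$ to a tile over $V_+$, in which one of any two consecutive tiles lies in the closure of the other. Take a shortest chain. Its tiles are distinct, and all but the first and last lie over $W$. The dimensions alternate, so the chain has the form

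$$Q_0,\ E_0,\ Q_1,\ E_1,\ \dots,\ E_p,\ Q_{p+1},\qquad\dim Q_i=n,\quad\dim E_i=n-1.$$

The map $\Phi$ has linear inverses $Z_i:W\to E_i$, $Z_-:\overline V_-\to\overline Q_0$ and $Z_+:\overline V_+\to\overline Q_{p+1}$. Let $X_i$ and $X_\pm$ be the linear extensions of their compositions with $\Pi_K$. This gives (i) and the agreement on $d^\perp$.

For $1\le i\le p$, the linear map that represents $\Phi$ on $\overline Q_i$ has a one-dimensional kernel. The fiber of $Q_i$ over $u\in W$ is a bounded open segment parallel to this kernel. The distinct points $Z_{i-1}u$ and $Z_iu$ lie in its closure but not in $Q_i$, so they are its endpoints. Applying $\Pi_K$ gives (ii) and (iii).

If $A$ is positive semidefinite, then $\mathbf L_K$ is maximal monotone and has convex values. Over $V_\pm$ these values are finite sets, hence singletons. Let $u\in W$ and $z\in\mathbf L_K(u)$. Applying monotonicity at $u$ and $u+\varepsilon h$, and letting $\varepsilon\downarrow0$, we get

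$$\langle z,h\rangle\le\max\{\langle X_-u,h\rangle,\langle X_+u,h\rangle\}\quad\text{for all }h\notin d^\perp.$$

Thus $\mathbf L_K(u)\subset[X_-u,X_+u]$. The polygonal line joins the ends of this segment within it, and so fills it. □

The next lemma excludes oscillation. It is in the spirit of Coppel's theorem [4] that the iterates of a continuous self-map of a compact interval converge if there is no orbit of period two. Here the steps need not be given by a continuous map.

**Lemma 4.3** *Let $I$ be a compact interval and let $\eta>0$. Let $\phi$ be continuous on $I$. Let $D$ be continuous and symmetric on $I\times I$, with $D(t,t)=0$. Suppose that points $t_k\in I$ and functions $\Lambda_k$ satisfy, for all $k\ge0$,*

$$|\Lambda_k(t)-\phi(t)+D(t_k,t)|\le\eta\quad(t\in I),\tag{14}$$

$$\Lambda_k(t_{k+1})=0,\quad(t_{k+1}-t_k)\phi(t_k)\le0,\quad\phi(t_k)\Lambda_k\ge0\ \text{ between }t_k\text{ and }t_{k+1}.\tag{15}$$

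*Then $|\phi(t_k)|\le2\eta$ for some $k$.*

**Proof.** Suppose not. Taking $t=t_{k+1}$ in (14) gives $|D(t_k,t_{k+1})|>\eta$, so the lengths $|t_{k+1}-t_k|$ are bounded away from zero.

Let $T_-$ and $T_+$ be the closures of the sets of iterates at which $\phi$ is negative and positive, respectively. They are disjoint compact sets. Iterates in $T_-$ move right and iterates in $T_+$ move left. Hence the least point of $T_-\cup T_+$ belongs to $T_-$, and the greatest belongs to $T_+$.

Let $s_+=\min T_+$, and let $s_-$ be the greatest point of $T_-$ below $s_+$. No iterate lies in $(s_-,s_+)$. An iterate $t_k$ close enough to $s_-$ therefore has $t_k<s_+\le t_{k+1}$, and so $\Lambda_k(s_+)\le0$. Passing to the limit in (14), and arguing in the same way at $s_+$, we obtain

$$\phi(s_+)-D(s_-,s_+)\le\eta,\qquad\phi(s_-)-D(s_+,s_-)\ge-\eta.$$

By symmetry of $D$, $\phi(s_+)-\phi(s_-)\le2\eta$. But this difference is at least $4\eta$. □

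Let $\kappa\ge1$ bound the norms of all the maps in Lemma 4.2, and put $c_1=2\max\{c_0,\kappa\}$. Define

$$\omega(r)=r+\max_{\|x\|\le c_1r}\|\nabla^2f(x)-\nabla^2f(0)\|.$$

**Theorem 4.1** *Let $F=N_C$ with $C$ a convex polyhedron, let (12) hold, and let $\sigma$ be sufficiently small. For all small $r$ there is a set $\Sigma_r$ of measure $O(r^{n+1}\omega(r))$ such that, for every $v\in B_r\setminus\Sigma_r$:*

*(a) every $x_0\in B_\sigma$ starts a Newton sequence in $B_\sigma$ that converges quadratically to a solution of (1);*

*(b) if $\nabla f(x)$ is positive semidefinite for all $x\in C$ near the origin, then every Newton sequence in $B_\sigma$ converges quadratically.*

*Consequently $\mu(r)=O(r\omega(r))=o(r)$. If $\nabla^2f$ is $\beta$-Hölder near the origin, $0<\beta\le1$, then $\mu(r)=O(r^{1+\beta})$.*

**Proof.** Write $\rho=c_1r$, $\delta=2L\rho^2$ and $\omega=\omega(r)$. Take $r$ so small that (13) applies, and

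$$\rho\le\sigma,\qquad4\delta\le r,\qquad4\kappa L\rho\le1,\qquad\omega\le1.$$

Then $\|e(x,z)\|<\delta$ for $x,z\in B_\rho$. By Lemma 2.1, it suffices in (a) to start in $B_\rho$, and in (b) to consider sequences in $C\cap B_\rho$.

We shall use a large constant $\Theta\ge16$. The constants in $O(\cdot)$ are independent of $r$, $v$, $\Theta$ and the iteration index.

*Step 1. Parameters away from the hyperplanes.* Let $Y$ be linear, with $\|Y\|\le\kappa$. Suppose that a sequence in $B_\rho$ eventually satisfies

$$x_{k+1}=Y(v-e(x_k,x_{k+1})).\tag{16}$$

Then (8) gives $\|\Delta_k\|\le\kappa L\|\Delta_{k-1}\|^2\le\frac12\|\Delta_{k-1}\|$, so the sequence converges quadratically.

If $B_\delta(v)$ lies in a chamber, take for $Y$ a map given by Lemma 4.2(i) for that chamber. For $x\in B_\rho$, the map $z\mapsto Y(v-e(x,z))$ is a contraction of $B_\rho$, and its fixed point is a Newton step. This proves (a) for such $v$. Lemma 4.2(iv) gives (b).

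*Step 2. Reduction to a scalar equation.* Put into $\Sigma_r$ all $v\in B_r$ within distance $5\delta$ of two different hyperplanes of $\mathcal H$. These form a set of measure $O(r^{n+2})$. Each $v$ still to be treated has the form

$$v=w+\nu d,\qquad w\in W,\quad|\nu|\le\delta,\quad B_{4\delta}(w)\subset V,$$

for some wall $W$.

Let $I=[-3\delta,p+3\delta]$. For $t\in I$ let $\hat t$ be the nearest point of $[0,p]$, and put $\tau(t)=t-\hat t$. For $u\in U:=d^\perp\cap B_\delta(w)$ define

$$X(u,t)=\begin{cases}X_-(u+\tau(t)d),&t\le0,\\(i-t)X_{i-1}u+(t-i+1)X_iu,&i-1\le t\le i,\quad1\le i\le p,\\X_+(u+\tau(t)d),&t\ge p.\end{cases}$$

Put $\gamma(t)=X(w,\hat t)$. Then

$$X(u,t)\in\mathbf L(u+\tau(t)d)\cap B_\rho,\qquad\|X(u,t)-\gamma(t)\|\le4\kappa\delta.\tag{17}$$

Let $\pi$ be the projection onto $d^\perp$. For $x\in B_\rho$ and $t\in I$, the map $u\mapsto w-\pi e(x,X(u,t))$ is a contraction of $U$ with constant $1/4$. Its fixed point $u(x,t)$ is continuous in $t$. Define

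$$z(x,t)=X(u(x,t),t),\qquad\Lambda(x,t)=\tau(t)-\nu+\langle d,e(x,z(x,t))\rangle.$$

If $\Lambda(x,t)=0$, then $u(x,t)+\tau(t)d=v-e(x,z(x,t))$, so $z(x,t)$ is a Newton step from $x$. The function $\Lambda(x,\cdot)$ is continuous. It is negative at the left end of $I$ and positive at the right end.

Let $q(x)=\frac12\langle d,\nabla^2f(0)(x,x)\rangle$. Taylor's formula gives

$$\langle d,e(x,z)\rangle=q(z)-q(z-x)+O(r^2\omega)\quad(x,z\in B_\rho).$$

Set

$$\phi(t)=\tau(t)-\nu+q(\gamma(t)),\qquad D(s,t)=q(\gamma(t)-\gamma(s)).$$

The function $D$ is symmetric. By (17), and since $r\delta=O(r^2\omega)$, there is a constant $c_2\ge1$ such that

$$|\Lambda(x,t)-\phi(t)+D(s,t)|\le\eta:=c_2r^2\omega\tag{18}$$

whenever $x\in B_\rho$ and $\|x-\gamma(s)\|\le4\kappa\delta$.

On each interval $[i-1,i]$, the function $q\circ\gamma$ is a polynomial of degree at most two. Consider its values at $0,\dots,p$ and at its stationary points inside these intervals. There are at most $2p+1$ such values, and they do not depend on $\nu$. Put $v$ into $\Sigma_r$ if $\nu$ is within $\Theta\eta$ of one of them. By Fubini's theorem, this adds measure $O(\Theta r^{n+1}\omega)$. For the remaining $v$,

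$$|\phi|>\Theta\eta\ \text{ at }0,\dots,p\text{ and at every stationary point of }\phi.\tag{19}$$

*Step 3. Reaching a small value of $\phi$.* From now on we take steps $x_{k+1}=z(x_k,t_{k+1})$, where $t_{k+1}$ is a zero of $\Lambda_k:=\Lambda(x_k,\cdot)$. The first zero is arbitrary. After that step, (17) and (18) give (14).

As long as $|\phi(t_k)|>2\eta$, the numbers $\Lambda_k(t_k)$ and $\phi(t_k)$ have the same sign. Take for $t_{k+1}$ the first zero to the right of $t_k$ if this sign is negative, and the first zero to the left if it is positive. Then (15) holds. By Lemma 4.3, we reach an index $j$ with $|\phi(t_j)|\le2\eta$.

Suppose that $t_j>p$. Then $\phi(p)\le2\eta$, so $\phi(p)<-\Theta\eta$ by (19). Whenever $t_k>p$ we have $D(t_k,p)=0$, and hence $\Lambda_k(p)<0$. We can therefore keep $t_k>p$ for all $k\ge j$. Then (16) holds with $Y=X_+$, and we are done. The case $t_j<0$ is symmetric.

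By (19), the only case left is $t_j\in(i-1,i)$ for some $1\le i\le p$.

*Step 4. Staying on one edge.* Let $\xi$ be the unit vector along $\gamma(i)-\gamma(i-1)$. By Lemma 4.2(iii), it spans the range of $X_i-X_{i-1}$. On this edge we replace $t$ by the arc length $y$. The edge has length at most $2\kappa r$, and $\phi$ is a polynomial in $y$ whose coefficient of $y^2$ is $\theta=q(\xi)$.

Let $J$ be the component of $\{|\phi|\le\Theta\eta\}$ that contains $y_j$. By (19), $J$ lies inside the edge, and $\phi$ maps it monotonically onto $[-\Theta\eta,\Theta\eta]$. Let $\bar y$ be the zero of $\phi$ in $J$, and put $\lambda=|\phi'(\bar y)|$. Then $0<\lambda\le L\rho$.

The identity $(\phi')^2=\lambda^2+4\theta\phi$ shows that $4|\theta|\Theta\eta\le\lambda^2$ and that $|\phi'|\le2\lambda$ on $J$. So $J$ extends at least $\Theta\eta/(2\lambda)$ on each side of $\bar y$, which gives $\Theta\eta/\lambda\le2\kappa r$. Thus

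$$|\theta|\eta\le\frac{\lambda^2}{4\Theta},\qquad r^2\le r\omega=O(\lambda/\Theta).\tag{20}$$

Let $J_0=[\bar y-4\eta/\lambda,\ \bar y+4\eta/\lambda]\subset J$. By (20), the values of $\phi$ at the ends of $J_0$ have opposite signs and exceed $3\eta$ in modulus. In particular $y_j\in J_0$. On $J_0\times J_0$,

$$|D|\le64|\theta|\eta^2/\lambda^2\le\eta.$$

Hence, if $y_k\in J_0$, then $\Lambda_k$ has opposite signs at the ends of $J_0$. We can therefore keep $y_k\in J_0$ for all $k\ge j$.

*Step 5. Convergence on the edge.* For $k>j$, the point $u_k=v-e(x_{k-1},x_k)$ lies in $U$, and $x_k\in X_{i-1}u_k+\mathbf R\xi$. Write $\Delta_k=\alpha_k\xi+\Delta_k^\perp$ with $\Delta_k^\perp\perp\xi$. Then $\|\Delta_k^\perp\|\le\kappa\|u_{k+1}-u_k\|$. Together with (17) and (8), this gives

$$\|\Delta_k^\perp\|=O(r^2),\qquad\|\Delta_k\|=O(\eta/\lambda+r^2),\tag{21}$$

$$\|\Delta_k^\perp\|=O\big(r\|\Delta_k\|+\|\Delta_{k-1}\|^2\big).\tag{22}$$

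Since $u_{k+1}-u_k\perp d$, (8) also gives

$$\langle d,(\nabla f(x_k)-A)\Delta_k\rangle=-\langle d,R_k\rangle.$$

The coefficient of $\alpha_k$ on the left is $\phi'(y_k)+O(r\omega)$. By (20), its modulus is $\lambda(1+O(1/\Theta))$, which is at least $\lambda/2$ for large $\Theta$. Using $\lambda\le L\rho$, we obtain

$$\lambda\|\Delta_k\|=O\big(r\|\Delta_k^\perp\|+|\langle d,R_k\rangle|\big).$$

By Taylor's formula,

$$\langle d,R_k\rangle=q(\Delta_{k-1})+O(\omega\|\Delta_{k-1}\|^2),\qquad q(\Delta_{k-1})=\theta\alpha_{k-1}^2+O(\|\Delta_{k-1}^\perp\|\|\Delta_{k-1}\|).$$

Insert these relations and (22). For large $\Theta$, (20) lets us absorb the term $O(r^2\|\Delta_k\|)$ on the left. For $k>j+1$ the result is

$$\lambda\|\Delta_k\|=O\Big(\big[(|\theta|+\omega)\|\Delta_{k-1}\|+\|\Delta_{k-1}^\perp\|\big]\,\|\Delta_{k-1}\|\Big).\tag{23}$$

Now $\omega\eta=c_2(r\omega)^2=O(\lambda^2/\Theta^2)$. By (20) and (21), the square bracket in (23) is therefore $O(\lambda/\Theta)$. Fix $\Theta$ so large that $\|\Delta_k\|\le\frac12\|\Delta_{k-1}\|$. The sequence then converges. The convergence is quadratic, because (23) also gives $\|\Delta_k\|=O(\|\Delta_{k-1}\|^2/\lambda)$. This proves (a).

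*Step 6. The positive semidefinite case.* Let $x\in C\cap B_\rho$ and $z\in\mathbf P(v,x)\cap B_\rho$. Then $v-e(x,z)=u+\tau d$ with $u\in U$ and $|\tau|\le2\delta$. By Lemma 4.2(ii) and (iv), there is exactly one $t\in I$ with $\tau(t)=\tau$ and $z=X(u,t)$. For this $t$ we have $u=u(x,t)$ and $\Lambda(x,t)=0$.

Thus $z(x,\cdot)$ is a continuous bijection from the compact zero set of $\Lambda(x,\cdot)$ onto $\mathbf P(v,x)\cap B_\rho$. The latter set is convex, since the linearized variational inequality is monotone. So the zero set is an interval, with $\Lambda(x,\cdot)$ negative to its left and positive to its right. Every zero therefore satisfies (15) in Step 3, and lies in the intervals selected in Steps 3 and 4. The preceding argument applies to every Newton sequence, which proves (b). □

For the program (2), Lemma 4.1 gives the following.

**Corollary 4.1** *Let $g\in\mathcal C^3$ satisfy (3). Then $\mu(r)=o(r)$ for the SQP method. If $\nabla^3g$ is $\beta$-Hölder near the origin, then $\mu(r)=O(r^{1+\beta})$. In particular, $\mu(r)=O(r^2)$ for $g\in\mathcal C^4$.*

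Theorem 4.1(a) also covers the Karush–Kuhn–Tucker system of a nonlinear program with $\mathcal C^3$ data, under the conditions of [2]: a unique multiplier and second-order sufficiency. Here $v$ tilts the cost and shifts the constraints, and

$$A=\begin{pmatrix}G&B^T\\-B&0\end{pmatrix},$$

where $G$ is the Hessian of the Lagrangian and $B$ is the constraint Jacobian.

To check (12), let $0\in Az+N_K(z)$. The primal part $z'$ of $z$ is a critical direction with $\langle z',Gz'\rangle=0$, so it vanishes. The dual part then vanishes by uniqueness of the multiplier. This remains true while $G$ moves along a segment to the identity. The resulting $A$ is positive semidefinite, and can be joined to the identity through positive definite matrices. Hence $\deg\Phi=1$.

## 5. LOWER BOUNDS FOR THE SQP METHOD

We now show that the exponents in Theorem 4.1 and Corollary 4.1 are optimal. Fix $0<\beta\le1$, and let

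$$C=\{(s,y):|y|\le s\},\qquad\psi(u)=7u^2-u^4.$$

On $C$ define $h(0,0)=0$ and

$$h(s,y)=s^{3+\beta}\big(50+\psi(y/s)\big),\qquad g(s,y)=\tfrac12s^2+h(s,y).\tag{24}$$

For $\beta=1$ this is the polynomial

$$g(s,y)=\tfrac12s^2+50s^4+7s^2y^2-y^4.$$

For $\beta<1$, extend $h$ to the plane using a smooth angular cutoff that equals 1 near $C$ and vanishes outside $\{|y|\le2s\}$. The extension is homogeneous of degree $3+\beta$ and smooth away from the origin. Hence it is $\mathcal C^3$, with $\beta$-Hölder third derivative.

**Theorem 5.1** *The function (24) is strictly convex on $C$ and satisfies (3) at $x^*=0$, $v^*=0$. There is $t_0>0$ such that, whenever*

$$0<v_1\le t_0,\qquad0<|v_2|\le v_1^{2+\beta},\tag{25}$$

*exactly one SQP sequence for $v$ starts at $x^*$. It does not converge, and all its terms are at distance at least $\|v\|/2$ from the unique solution of (2). Consequently*

$$\liminf_{r\to0}\ \mu(r)/r^{1+\beta}>0.$$

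**Proof.** On $[-1,1]$ we have $\psi\ge0$, $\psi''\ge2$ and $10|u|\le|\psi'(u)|\le10$. Put $\alpha=3+\beta$. In the basis $(1,u),(0,1)$, the Hessian form of $h$ at $(1,u)$ has the matrix

$$\begin{pmatrix}\alpha(\alpha-1)(50+\psi)&(\alpha-1)\psi'\\(\alpha-1)\psi'&\psi''\end{pmatrix}.$$

Its determinant is at least $100(\alpha-1)$. So $\nabla^2h$ is positive definite on $C\setminus\{0\}$. Therefore $g$ is strictly convex on $C$, and the SQP step from each point of $C\setminus\{0\}$ is unique. At the origin $K=C$ and $\nabla^2g(0)=\operatorname{diag}(1,0)$, so (3) holds.

Write $v=(t,t^{2+\beta}w)$ with $0<|w|\le1$, and put $\varepsilon=t^{1+\beta}$. Substitute $x=t(s,y)$ and divide the cost by $t^{3+\beta}$. These operations commute with the SQP method. Up to a constant, the cost becomes

$$\frac{(s-1)^2}{2\varepsilon}+h(s,y)-wy.\tag{26}$$

The step from the origin minimizes the convex function $(s-1)^2/(2\varepsilon)-wy$ over $C$. It is unique and equals

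$$(1+\varepsilon|w|)\,(1,\operatorname{sign}w).$$

Now let $x\in C$ be near $(1,1)$, and put $\ell(z)=\nabla h(x)+\nabla^2h(x)(z-x)$. Consider $z=(S,-S)$, where $S$ solves the linear equation

$$\frac{S-1}{\varepsilon}+\ell_1(z)=\ell_2(z)-w.$$

Then $S=1+O(\varepsilon)$, uniformly in $x$ and $w$. The gradient at $z$ of the quadratic model of (26) is $(\ell_2(z)-w)(1,1)$. The constraint active at $z$ is $s+y\ge0$, so $z$ is the SQP step provided that $\ell_2(z)\ge w$.

For $x=(1,1)$ and $z=(1,-1)$ we have

$$\ell_2(z)=\psi'(1)-2\psi''(1)=6.$$

By continuity, for small $\varepsilon$ the step from every point of $C$ in a fixed neighborhood of $(1,1)$ is $(1,-1)+O(\varepsilon)$. By the symmetry $(y,w)\mapsto(-y,-w)$, the step from near $(1,-1)$ is $(1,1)+O(\varepsilon)$. The sequence therefore alternates between these two neighborhoods forever.

Let $(\bar s,\bar y)$ minimize (26) over $C$. Since $h-wy\ge-1$ on $C$, comparison with the point $(1,0)$ gives $(\bar s-1)^2\le102\varepsilon$. Minimization in $y$ then gives $\bar s^{\alpha-1}\psi'(\bar y/\bar s)=w$, so $|\bar y|\le1/5$ for small $\varepsilon$. In the original variables, every iterate is at distance at least $3t/4\ge\|v\|/2$ from the solution.

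Finally, the part of the region (25) with $v_1\le r/2$ lies in $B_r$ for small $r$. Its area is $2(r/2)^{3+\beta}/(3+\beta)$. □

Adding free variables with costs $x_i^2/2$ gives the same lower bound in every dimension $n\ge2$. The failure is not caused by a degenerate perturbed solution: that solution is interior to $C$, with positive definite Hessian. The proof also shows that the oscillation occurs from an open set of starting points.

**Remark 5.1** The uniform rate (10) cannot be retained in Theorem 4.1. Take $C=\{0\le y\le s\}$ and $g=s^2/2+y^3/3$. Let $v=(t,\nu)$, where $r/4\le t\le r/2$, $0<\nu\le4^{-k}t^2$ and $k\ge1$.

From the origin the first step has $y_1=t+\nu$. The later steps have $s=t$ and $y_{j+1}=(y_j+\nu/y_j)/2$. Thus $y_k\ge2^{1-k}t$, while the solution has $\bar y=\sqrt\nu\le2^{-k}t$. So the error after $k$ steps is at least $2^{-k}r/4$ on a proportion of $B_r$ of order $4^{-k}r$. Choosing $4^k$ of order $r^{-1/2}$ violates (10) on a proportion of order $r^{3/2}$.

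For stable variational inequalities over polyhedra with index zero, Theorem 3.1 still gives $\mu(r)=O(r)$. We do not know whether that order is attained in this class.
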